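# A Lie Algebraic Obstruction to Avoiding Barren Plateaus Beyond One Dimension with Translation-Invariant Gate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss variance of a deep parametrized quantum circuit is governed by the simple ideals of its dynamical Lie algebra. Which ideals a local circuit can have is understood mainly for Pauli generators. We address this question for every translation-invariant set of finite-range generators on a cubic torus of any dimension, with an independent angle for each gate. We prove that each simple ideal is either a free-fermion algebra whose gates follow a single line of the lattice, or is exponentially large, or acts on an exponentially small fraction of the Hilbert space. Both exponents are linear in the number of gates that drive the ideal. Suppose now that the circuit is a 2-design over its group, that the observable is bounded, and that the input has undergone random single-qubit rotations. Then the loss is determined, up to any inverse-polynomial mean-square error, by the center of the algebra, by clusters of logarithmically many gates, and by one-dimensional wires. In two or more dimensions, such a circuit with a simple algebra has a barren plateau for every input state and every bounded observable.

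## I. Introduction

A variational quantum algorithm prepares a state with a parametrized circuit, measures an observable, and adjusts the parameters to lower the result [1]. This requires a loss that varies by a measurable amount. For many circuits the variation is exponentially small in the number of qubits, a phenomenon known as a barren plateau (BP) [2].

For deep circuits the problem has been reduced to algebra. Following a conjecture of Larocca et al. [3], Ragone et al. [4] and Fontana et al. [5] wrote the variance as a sum over the simple ideals of the dynamical Lie algebra (DLA), assuming that the state or the observable lies in the DLA. Later work treats other states and observables [6, 7]. These results take the DLA as an input. They do not say which ideals an architecture can have, and so they leave open the practical question: which deep circuits of local gates escape BPs?

The best answers concern Pauli generators. Wiersema et al. classified the DLAs of 2-local Pauli interactions on a chain [8]. Kökcü et al. extended this to graphs, and found that polynomial size is exceptional and tied to one dimension [9]. Aguilar et al. showed that every Pauli Lie algebra is, up to direct sums, free-fermionic or exponentially large, and they asked what happens for other generators [10]. Even such a dichotomy does not settle trainability, because free-fermion ideals do occur in two dimensions, as in Kitaev's honeycomb model [11]. Local encodings of two-dimensional fermions are known to need gauge constraints and entangled code states [12–14]. Those arguments start from the exchange relations of fermions. A DLA supplies only commutation relations, which can also be realized by several flavors of fermions or by paraparticles [15].

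Here we show that no translation-invariant gate set gives a higher-dimensional analogue of a matchgate chain. If a simple ideal of polynomial dimension acts on an inverse-polynomial fraction of the Hilbert space, then it involves only logarithmically many gates or is a one-dimensional wire. The generators are arbitrary finite-range operators on a cubic torus, and we assume nothing about their symmetries or about the size of the whole DLA. We then deduce which parts of a deep circuit can contribute to the variance, for observables inside or outside the DLA.

## II. Results

### A. Loss function and barren plateaus

Place $q$ qubits on each site of the torus $(\mathbb Z/L\mathbb Z)^D$, so that $n=qL^D$. Let $B_R=\{x\in\mathbb Z^D:|x|\le R\}$, where $|x|$ is the maximum norm. A *gate set* is a finite list of Hermitian operators supported in $B_a$, for some fixed range $a$. The *gates* are all their translates, and we take $L>2a$. Throughout, $c$ and $C$ denote positive constants that depend only on the gate set (including $q$ and $D$). Their values may change from line to line.

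We consider the circuit and loss
$$U(\boldsymbol\theta)=\prod_l e^{i\theta_lH_l},\qquad \ell=\mathrm{Tr}[U\rho U^\dagger O],$$
where each $H_l$ is a gate and each $\theta_l$ is a separate parameter. The loss has a BP if its variance over $\boldsymbol\theta$ is exponentially small in $n$. We write $\|O\|$ for the operator norm, $\mathrm{tr}$ for the trace normalized by $\mathrm{tr}\,\mathbb 1=1$, and $\|X\|_2^2=\mathrm{tr}(X^\dagger X)$.

### B. Simple ideals of the dynamical Lie algebra

The DLA $\mathfrak g$ is generated by $i$ times the gates. It is the direct sum of its center and of simple ideals $\mathfrak g_j$. As in Ref. [4], statements about the loss assume that the circuit is deep enough to be a 2-design over the closure $G$ of $e^{\mathfrak g}$. For $O\in i\mathfrak g$, Ref. [4] proves
$$\mathrm{Var}[\ell]=\sum_j\frac{\mathcal P_{\mathfrak g_j}(\rho)\,\mathcal P_{\mathfrak g_j}(O)}{\dim\mathfrak g_j},\tag{1}$$
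where $\mathcal P_{\mathfrak g_j}$ is the squared Hilbert–Schmidt norm of the projection onto $i\mathfrak g_j$.

We attach two numbers to a simple ideal $\mathfrak t$. The *gates of* $\mathfrak t$ are those with a nonzero component in $\mathfrak t$, and the *extent* $M(\mathfrak t)$ is their number. The *fraction* is $w(\mathfrak t)=\mathrm{tr}\,P_{\mathfrak t}$, where $P_{\mathfrak t}$ projects onto the sum of the nontrivial irreducible $\mathfrak t$-submodules of the Hilbert space.

Write $\mathfrak{su}(N,\mathbb F)$ for $\mathfrak{so}(N)$, $\mathfrak{su}(N)$ or $\mathfrak{sp}(N)$ when $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$. If $\mathfrak t\cong\mathfrak{su}(N,\mathbb F)$, the component of $i$ times a gate is an $N\times N$ matrix. When $\mathbb F=\mathbb C$, we add the multiple of the identity that minimizes its rank. We call the result the *mode matrix* of the gate. Set
$$r=2^{q(2a+1)^D},$$
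which bounds the number of distinct eigenvalues of a gate. We say that $\mathfrak t$ is *free* if it is of this classical form and all mode matrices have rank at most $4r$. As explained in the Methods, a free ideal describes noninteracting fermions with boundedly many flavors, and each gate couples boundedly many modes.

### C. Main result

**Theorem 1.** *For every gate set there are constants $C,c>0$ and a finite set $\mathcal V\subset\mathbb Z^D\setminus\{0\}$ with the following property. For every $L$, every simple ideal $\mathfrak t$ of the DLA satisfies at least one of these statements.*

*(i) It is exponentially large or exponentially rare:*
$$\frac{\dim\mathfrak t}{w(\mathfrak t)}\ \ge\ \frac1C\,e^{cM(\mathfrak t)}.\tag{2}$$

*(ii) It is a* wire: *it is free, and all its gates lie within distance $C$ of one closed line $x+\mathbb Zv$ with $v\in\mathcal V$. In particular, $M(\mathfrak t)\in\mathcal O(L)$ and $\dim\mathfrak t\in\mathcal O(L^2)$.*

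The honeycomb model thus illustrates a general rule. If an ideal of polynomial dimension spreads over the whole lattice in $D\ge2$, it acts on a fraction $e^{-\Omega(n)}$ of the Hilbert space.

To pass to the loss, factor $U=U_0\prod_jU_j$, with $U_0$ central and $U_j\in e^{\mathfrak g_j}$. The factor $U_j$ depends only on the angles of the gates of $\mathfrak g_j$. Given $M\ge1$, let $\ell_M$ be the average of $\ell$ over all $U_j$ such that $\mathfrak g_j$ has extent at least $M$ and is not a wire. Then
$$\mathrm{Var}[\ell]=\mathrm{Var}[\ell_M]+\mathbb E[(\ell-\ell_M)^2].$$

**Theorem 2.** *For every gate set there are constants $C,c>0$ such that, if the circuit is a 2-design over $G$, the following hold for all $L$, $M$ and $O$.*

*(a) For every state $\rho$,*
$$\mathbb E[(\ell-\ell_M)^2]\le Cn\|O\|^2\Big(e^{-cM}+\max_{j:\ w(\mathfrak g_j)\le Ce^{-cM}}\mathrm{Tr}[\rho P_{\mathfrak g_j}]\Big),$$
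*where an empty maximum is zero.*

*(b) Let $\rho$ be obtained from any fixed state by independent Haar-random rotations of the single qubits. Then, averaging also over these rotations,*
$$\mathbb E[(\ell-\ell_M)^2]\le Cn^{3/2}e^{-cM}\|O\|^2.$$

Part (b) includes random product states. Taking $M$ to be a large multiple of $\log n$ makes the error smaller than any prescribed inverse polynomial. For a simple DLA, the case emphasized in Ref. [4], no exception survives beyond one dimension.

**Corollary 1.** *Fix a gate set with $D\ge2$. For every $L$ at which $\mathfrak g$ is simple, $\dim\mathfrak g\ge e^{cn}/C$. If the circuit is also a 2-design over $G$, then $\mathrm{Var}[\ell]\le Ce^{-cn}\|O\|^2$ for all $\rho$ and $O$.*

### D. Ways around barren plateaus

By Theorem 2, an inverse-polynomial variance with $\|O\|\le1$ must have one of four origins.

(i) *Commuting dynamics.* The loss can depend on the central factor $U_0$.

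(ii) *Small clusters.* It can depend on ideals driven by $\mathcal O(\log n)$ gates. These gates form a connected cluster, since otherwise the ideal would split into two commuting pieces.

(iii) *Wires.* It can depend on free fermions that move along a single line.

(iv) *Fine-tuned inputs.* The state can have inverse-polynomial overlap with the invariant subspace of a rare ideal. Random single-qubit rotations of the input destroy this contribution. This is a strong form of the algebraic decoherence described in Ref. [4].

All four occur, as the examples in the Methods show.

## III. Discussion

Equation (1) suggests looking for circuits with small DLAs. For translation-invariant gate sets, Theorem 1 shows where that search ends. An ideal that is small and acts on a sizable part of the Hilbert space cannot spread over a two-dimensional processor. It stays in a cluster or runs along a line, whichever interactions, local dimension and symmetries are chosen.

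The conditions we find are necessary, and we do not claim that every wire or cluster yields a trainable loss. The constants come from a compactness argument and are not explicit. The generators must be individually local, so circuits that share one angle among many terms, such as QAOA, are not covered. Neither are shallow circuits, open boundaries or gate sets without translation invariance. It would be interesting to find the wires of a gate set algorithmically, since this could turn Theorem 2 into a classical simulation of the kind proposed in Ref. [16].

## IV. Methods

We first give examples. We then introduce the main tool and reduce Theorem 1 to three propositions, which are proved in the Supplemental Information.

### A. Examples

Commuting gates $Z_xZ_{x+e_i}$ realize mechanism (i), and single-qubit gates realize (ii).

The gates $Z_x$ and $X_xX_{x+e_1}$ generate $\mathfrak{so}(2L)\oplus\mathfrak{so}(2L)$ on each row [8]. These ideals are wires. For $O=Z_x$ and a random product input, Eq. (1) gives an average variance $\Omega(1/L)$.

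Circuits that conserve the Hamming weight can be trained in the single-excitation subspace [3, 17], which realizes (iv). The honeycomb model has free ideals of extent $\Theta(n)$, each confined to a sector of fixed plaquette fluxes [10, 11]. Their fraction is $2^{-\Theta(n)}$, so the linear exponent in Eq. (2) is optimal.

### B. The Dynkin index

For a finite region $A\subset\mathbb Z^D$, let $\mathfrak g_A$ be generated by the gates whose cubes $x+B_a$ lie in $A$. If $A$ is a box of side at most $L/2$ and $L$ is large, we also regard $\mathfrak g_A$ as a subalgebra of $\mathfrak g$. A simple ideal of $\mathfrak g_A$ is always considered together with its region $A$. We write $\mathfrak s+x$ for a translate, and $X_{\mathfrak t}$ for the component of $X$ in $\mathfrak t$ (or in $i\mathfrak t$).

For a simple algebra $\mathfrak s$, let $y_{\mathfrak s}\in i\mathfrak s$ be the coroot of a long root. It is unique up to conjugation, and has integer eigenvalues in every representation. Normalize the invariant form by $(y_{\mathfrak s},y_{\mathfrak s})=2$, and define
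$$\mu(\mathfrak s)=\mathrm{tr}(y_{\mathfrak s}^2).$$
Let $\mathfrak s$ be a simple ideal of $\mathfrak g_A$. Let $\mathfrak t$ be a simple ideal of a larger algebra, either $\mathfrak g_{A'}$ with $A'\supset A$ or $\mathfrak g$. The homomorphism $X\mapsto X_{\mathfrak t}$ on $\mathfrak s$ multiplies the normalized form by a number $d(\mathfrak s,\mathfrak t)$. By Dynkin's theorem [18], this is a nonnegative integer, and it is zero only when the map vanishes. We write $\mathfrak s\prec\mathfrak t$ if $d(\mathfrak s,\mathfrak t)\ge1$.

Commuting simple subalgebras are orthogonal for every invariant form. Hence
$$\mu(\mathfrak s)=\sum_{\mathfrak t}d(\mathfrak s,\mathfrak t)\,\mu(\mathfrak t),\qquad d(\mathfrak s,\mathfrak t)=\sum_{\mathfrak u}d(\mathfrak s,\mathfrak u)\,d(\mathfrak u,\mathfrak t),\tag{3}$$
where $\mathfrak u$ runs over the simple ideals of any intermediate region. Thus $\mu$ behaves like a mass that is divided among ideals as the region grows. We use two consequences repeatedly. First, $\mathfrak s\prec\mathfrak t$ implies $\mu(\mathfrak t)\le\mu(\mathfrak s)$. Second, $\mathfrak s\prec\mathfrak t$ holds exactly when some ideal $\mathfrak u$ of a given intermediate region satisfies $\mathfrak s\prec\mathfrak u\prec\mathfrak t$. Similar bookkeeping is standard for direct limits of simple Lie algebras [19].

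Lemma 1 below gives
$$w(\mathfrak t)/\dim\mathfrak t\le\mu(\mathfrak t)\le r^2w(\mathfrak t),\tag{4}$$
so Eq. (2) follows whenever $\mu(\mathfrak t)\le Ce^{-cM(\mathfrak t)}$.

### C. Free ideals

Let $\mathfrak t$ be free. A simple ideal of $\mathfrak g_A$ is spanned by commutators of gates, so:

(★) *In the image of a simple ideal of $\mathfrak g_A$ in $\mathfrak t$, every matrix has its range in the sum of the ranges of the mode matrices of the gates in $A$.*

The same reasoning applied to $\mathfrak t$ itself gives $N\le4rM(\mathfrak t)$, and hence $\dim\mathfrak t\le CM(\mathfrak t)^2$.

The name is justified as follows. By Lemma 1, $\|y_{\mathfrak t}\|<r$, so every highest weight in the Hilbert space is a sum of fewer than $r$ fundamental weights. Each fundamental representation of a classical algebra occurs in the Fock space of one or two flavors of fermions (Majorana fermions if $\mathbb F=\mathbb R$). Every irreducible $\mathfrak t$-submodule therefore embeds in a Fock space with at most $2r$ flavors, on which $\mathfrak t$ acts by quadratic Hamiltonians.

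The remaining ideals are handled by adapting the classical analysis of elements with few eigenvalues [20, 21].

**Proposition 1.** *A simple ideal $\mathfrak t$ of $\mathfrak g$ or of $\mathfrak g_A$ that is not free satisfies $\mu(\mathfrak t)\le Ce^{-cM(\mathfrak t)}$.*

### D. Threads and the proof of Theorem 1

The main work concerns free ideals. We begin on the infinite lattice and isolate the ideals whose mass does not dissipate.

Fix $\varepsilon>0$. Call a simple ideal *heavy* if $\mu\ge\varepsilon$, and *light* otherwise. A simple ideal $\mathfrak s$ of $\mathfrak g_A$ is a *seed* if, for every finite $A'\supset A$, exactly one heavy ideal $\mathfrak s[A']$ of $\mathfrak g_{A'}$ satisfies $\mathfrak s\prec\mathfrak s[A']$, and moreover $d(\mathfrak s,\mathfrak s[A'])=1$. We call $\mathfrak s[A']$ an *extension* of $\mathfrak s$.

By Eq. (3), extensions are seeds, and the embeddings between successive extensions compose consistently. Two seeds are equivalent if they have a common extension. A *thread* $\omega$ is an equivalence class of seeds. We associate three objects with it:

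- $I_\omega$, the set of all gates of its seeds;
- $\mu_\omega\ge\varepsilon$, the infimum of $\mu$ over its seeds;
- $T_\omega\subset\mathbb Z^D$, the group of translations that fix $\omega$.

**Proposition 2.** *For every $\varepsilon>0$ and every thread $\omega$, the group $T_\omega$ has finitely many orbits on $I_\omega$, and $T_\omega=\mathbb Zv$ for some $v\in\mathbb Z^D$, possibly zero.*

The reason is that on a two-dimensional thread a particle could pass on either side of a square. The two routes give orthogonal operators with the same component in the thread, so averaging them lowers the norm. Repeating this over many squares contradicts heaviness.

On the torus, an ideal might still imitate many threads and join them at a few defects. We show that such imitation costs a constant factor per unit length.

**Proposition 3.** *There are $C,c>0$ and a finite set $\mathcal V\subset\mathbb Z^D\setminus\{0\}$ such that every free simple ideal $\mathfrak t$ of $\mathfrak g$ is a wire or satisfies $w(\mathfrak t)\le Ce^{-cM(\mathfrak t)}$.*

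Theorem 1 follows from Propositions 1 and 3 and Eq. (4). The size bounds in (ii) hold because a closed line has at most $L$ sites.

---

# Supplemental Information

## 1. Preliminaries

Let $\mathfrak h$ be $\mathfrak g$ or some $\mathfrak g_A$. A *sector* is an irreducible $\mathfrak h$-submodule of the Hilbert space. It is a tensor product of irreducible modules of the simple ideals, and the center acts on it by scalars.

For a simple ideal $\mathfrak t$, choose an orthogonal basis $\{E_b\}$ of $i\mathfrak t$ with $E_1=y_{\mathfrak t}$ and all $(E_b,E_b)=2$. Define the Casimir operator
$$\Omega_{\mathfrak t}=\frac1{\dim\mathfrak t}\sum_bE_b^2 .$$
By Schur's lemma, it is the average of $y_{\mathfrak t}^2$ over conjugation by $e^{\mathfrak t}$. It is scalar on each sector, and its range is that of $P_{\mathfrak t}$.

**Lemma 1.** *Let $\mathfrak t$ range over the simple ideals of $\mathfrak h$.*

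*(a) The component of a gate in $\mathfrak t$ has at most $r$ distinct eigenvalues on each irreducible $\mathfrak t$-submodule. Moreover $\|y_{\mathfrak t}\|\le r-1$, and Eq. (4) holds.*

*(b) For each gate, the sum of $\mu(\mathfrak t)$ over the ideals in which it has a nonzero component is at most $r^3$.*

*(c) If a projector $P$ commutes with $\mathfrak h$, and $\mathfrak s$ is a simple ideal of $\mathfrak g_A\subset\mathfrak h$, then*
$$\mathrm{tr}(Py_{\mathfrak s}^2)=\mathrm{tr}(P\Omega_{\mathfrak s})=\sum_{\mathfrak t}d(\mathfrak s,\mathfrak t)\,\mathrm{tr}(P\Omega_{\mathfrak t}).$$

*Proof.* On a sector, a gate is a constant plus a sum of operators on distinct tensor factors. If these have $n_1,n_2,\dots$ distinct eigenvalues, the sum has at least $1+\sum_j(n_j-1)$. So each $n_j\le r$, and at most $r-1$ of them exceed 1.

Some gate has a nonzero component $X$ in $\mathfrak t$, which we place in a Cartan subalgebra. The long roots span, so $\alpha(X)\ne0$ for a long root $\alpha$. If the coroot of $\alpha$ has an eigenvalue $m\ge0$, an $\alpha$-string of weights gives $m+1$ distinct eigenvalues of $X$ on one irreducible module. Hence $\|y_{\mathfrak t}\|\le r-1$ and $\Omega_{\mathfrak t}\le r^2P_{\mathfrak t}$. On a nontrivial irreducible module, the scalar $(\dim\mathfrak t)\,\Omega_{\mathfrak t}$ dominates $y_{\mathfrak t}^2$, so it is at least 1. Taking traces gives Eq. (4).

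For (b), the first paragraph shows that the relevant projectors $P_{\mathfrak t}$ sum to at most $r-1$. Now apply Eq. (4).

For (c), the form $\mathrm{tr}(PXY)$ on $i\mathfrak h$ is symmetric and invariant. So distinct simple ideals are orthogonal for it, and on $i\mathfrak t$ it equals $\tfrac12\mathrm{tr}(P\Omega_{\mathfrak t})\,(X,Y)$. ∎

**Lemma 2.** *Let $X_1,\dots,X_K$ be Hermitian operators with disjoint supports, each with spectrum in an interval of length $b$. If $\delta>0$ and a projector $P$ satisfies*
$$\sum_i\mathrm{tr}(PX_i)\ge\Big(\sum_i\mathrm{tr}X_i+\delta K\Big)\mathrm{tr}P,$$
*then $\mathrm{tr}P\le e^{-2\delta^2K/b^2}$.*

*Proof.* Assume $P\neq0$ and put $S=\sum_i(X_i-\mathrm{tr}X_i)$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma [22] give
$$e^{\theta\delta K}\,\mathrm{tr}P\le\mathrm{tr}(Pe^{\theta S})\le\mathrm{tr}\,e^{\theta S}\le e^{\theta^2b^2K/8}.$$
Take $\theta=4\delta/b^2$. ∎

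## 2. Proof of Proposition 1

**Lemma 3.** *If $\mathfrak t\cong\mathfrak{su}(N,\mathbb F)$ is not free, then every weight of $\mathfrak t$ in the Hilbert space is represented, in the standard coordinates, by an integer vector $\nu$ with $\sum_b|\nu_b|\le t:=2r^2$.*

*Proof.* Take a gate whose mode matrix has rank greater than $4r$. Conjugate its component into the dominant chamber, with coordinates $x_1\ge x_2\ge\cdots$. Let $\lambda$ be a highest weight that occurs.

If $\mathbb F=\mathbb C$, the rank condition gives $x_r>x_{N+1-r}$. Suppose $\lambda_r>\lambda_{N+1-r}$. Exchanging the entries $b$ and $N+1-b$ of $\lambda$, for $b=1,\dots,r$ in turn, strictly lowers $\sum_b\lambda_bx_b$ each time. This gives $r+1$ distinct eigenvalues, contrary to Lemma 1(a). So, after a shift, $\lambda$ has at most $2r$ nonzero entries.

Otherwise, $x$ has more than $2r$ nonzero coordinates, so $x_{2r}>0$. If $\lambda_{2r}>0$, changing the signs of the first $2r$ entries of $\lambda$, two at a time, gives the same contradiction. So $\lambda_{2r}=0$, which also forces $\lambda$ to have integer entries.

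In both cases the entries are less than $r$ in absolute value, because $\|y_{\mathfrak t}\|<r$. The other weights lie in the convex hull of the Weyl orbit of $\lambda$. ∎

Now let $\mathfrak t$ be an ideal that is not free, and let $\mathcal N$ be the number of its distinct weights. Choose $K\ge cM(\mathfrak t)$ gates $H_1,\dots,H_K$ of $\mathfrak t$ with disjoint supports. Their components $X_i$ commute, so they lie in one Cartan subalgebra. Let $Q_i^+$ and $Q_i^-$ project onto the top and bottom eigenspaces of $H_i$. Both have normalized trace at least $1/r$.

On a sector where $\mathfrak t$ acts nontrivially, $X_i$ is nonzero and traceless, and $H_i-X_i$ acts on the other tensor factors. Therefore $X_i>0$ on the range of $Q_i^+P_{\mathfrak t}$, and $X_i<0$ on the range of $Q_i^-P_{\mathfrak t}$. Each weight space within the range of $P_{\mathfrak t}$ is thus contained in the range of $\prod_i(1-Q_i^{\pm})$, for some choice of signs. It follows that
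$$w(\mathfrak t)\le\mathcal N\,(1-1/r)^K\le\mathcal Ne^{-cM(\mathfrak t)}.$$

If $\mathfrak t$ is exceptional, evaluating weights on a basis of coroots of long roots gives $\mathcal N\le(2r)^8$, and we are done by Eq. (4).

If $\mathfrak t$ is classical, Lemma 3 gives $\mathcal N\le(2N+1)^t$. Also, $y_{\mathfrak t}$ involves at most two coordinates, while each weight has at most $t$ nonzero ones. Averaging over permutations of the coordinates gives $\mu(\mathfrak t)\le C/N$. Hence
$$\mu(\mathfrak t)\le C\min\{N^{-1},\,N^te^{-cM(\mathfrak t)}\}\le Ce^{-cM(\mathfrak t)/(t+1)}.\qquad∎$$

## 3. Proof of Proposition 2

A gate of a seed is a gate of all its extensions: it fails to commute with the seed, and the seed embeds in each extension. Distinct threads that share a gate therefore give distinct heavy ideals of a large region, all driven by that gate. By Lemma 1(b), a gate belongs to at most $r^3/\varepsilon$ threads.

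Fix a gate $H\in I_\omega$. If its translate by $x$ is also in $I_\omega$, then $\omega-x$ is one of the finitely many threads containing $H$. So these $x$ fill finitely many cosets of $T_\omega$. The gate set is finite, and the first claim follows.

For the second claim we need two lemmas.

**Lemma 4.** *If no site lies in the supports of all three operators $X,Y,Z$, then $\mathrm{tr}([X,Y]Z)=0$.*

*Proof.* By linearity, assume that each is a tensor product over sites. At every site $x$ one of the three factors is the identity, so $\mathrm{tr}(X_xY_xZ_x)=\mathrm{tr}(Y_xX_xZ_x)$. ∎

For a subspace $W\subset\mathbb F^N$, let $\mathfrak{su}(W)$ consist of the elements of $\mathfrak{su}(N,\mathbb F)$ with range in $W$.

**Lemma 5.** *Suppose $T_\omega\ne0$. Then $\omega$ has a seed whose extensions and their $T_\omega$-translates, which we call* large *seeds, are all free and of the form $\mathfrak{su}(N,\mathbb F)$ with one $\mathbb F$ and $N>16$.*

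*If a large seed $\mathfrak s$ extends to $\mathfrak w$, its image in $\mathfrak w$ is $\mathfrak{su}(W(\mathfrak s))$ for a subspace $W(\mathfrak s)$, on which it acts by the defining representation or its dual. Within a fixed $\mathfrak w$, these subspaces grow under extension, and they are orthogonal for seeds with disjoint regions.*

*Proof.* Extensions to large regions contain the images of arbitrarily many commuting translates of a seed. So their rank and extent tend to infinity, and they are eventually free by Proposition 1.

The index of a complex representation is $\tfrac12\mathrm{Tr}(y^2)$. For $\mathfrak{sp}(N)$, $\mathfrak{su}(N)$ and $\mathfrak{so}(N)$ with $N>16$, the least index of a nontrivial irreducible representation is 1, 1 and 2 respectively. It is attained only by the defining representation and its dual [18].

Restriction along an embedding with $d=1$ preserves the index. So $\mathfrak{so}$ can extend only to $\mathfrak{so}$. Also $\mathfrak{su}$ cannot extend to $\mathfrak{sp}$, whose defining representation is self-dual. The type is therefore eventually constant. From then on, the defining representation of $\mathfrak w$ restricts to one defining or dual representation of $\mathfrak s$ plus trivial summands, and the image is $\mathfrak{su}(W(\mathfrak s))$ by dimension.

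The subspaces grow because the embeddings compose. If $\mathfrak{su}(W)$ and $\mathfrak{su}(W')$ commute, the second acts on $W$ by scalars. Being simple, it acts by zero, so $W\perp W'$. ∎

Suppose that $T_\omega$ has rank at least two. We derive a contradiction in three steps.

*A ladder of regions.* Take a large seed $\mathfrak s$ with region $A$. Choose independent $v_1,v_2\in T_\omega$ such that the translates of $A$ by $\Gamma=\mathbb Zv_1+\mathbb Zv_2$ are disjoint. Choose a region $A'$ on which $\mathfrak s$, $\mathfrak s+v_1$ and $\mathfrak s+v_2$ have a common extension.

Identify $\Gamma$ with $\mathbb Z^2$. The *region of a lattice path* is the union of $A'+z$ over its vertices $z$. All the seeds $\mathfrak s+z$ along a path have the same extension to its region. Choose $b$ so that $A'+z$ and $A'+z'$ are disjoint whenever a coordinate of $z-z'$ is at least $b$ in absolute value. For a given $K$, define:

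- $\mathsf Y_i$, for $0\le i\le K$, as the region of the segment from $(bi,b)$ to $(bi,0)$;
- $\mathsf Z_i$, for $1\le i\le K$, as the region of the segment from $(b(i-1),0)$ to $(bi,0)$;
- $\mathsf X_i$, for $1\le i\le K$, as the region of the path from $(b(i-1),0)$ up to $(b(i-1),b)$ and across to $(bi,b)$.

Let $\mathsf U_i$ be the union of all these regions with index at most $i$. By the choice of $b$,
$$\mathsf Y_i\cap\mathsf U_{i-1}=\emptyset,\qquad \mathsf X_i\cap\mathsf Y_i\cap\mathsf Z_i=\emptyset.\tag{5}$$

*Hopping operators.* Work in $\mathfrak w=\mathfrak s[\mathsf U_K]$. Pick unit vectors $e_i\in W(\mathfrak s+(bi,0))$ and $f_i\in W(\mathfrak s+(bi,b))$. They are orthonormal by Lemma 5. Put $J(e,f)=ef^\dagger-fe^\dagger$. For orthonormal $o,e,f$,
$$[J(o,e),J(e,f)]=J(o,f),\qquad e^{-\frac\pi2J(e,f)}\,J(o,e)\,e^{\frac\pi2J(e,f)}=J(o,f).$$

By Lemma 5, the matrices $J(e_{i-1},f_i)$, $J(f_i,e_i)$ and $J(e_{i-1},e_i)$ are the $\mathfrak w$-components of elements $\xi_i$, $\eta_i$ and $\zeta_i$ of the seeds on $\mathsf X_i$, $\mathsf Y_i$ and $\mathsf Z_i$. The $\eta_i$ lie in translates of one simple algebra, and they all have the same normalized length because $d=1$. Hence $2\|\eta_i\|\le\Lambda$, with $\Lambda$ independent of $i$ and $K$.

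*Averaging the two routes.* We construct $S_i\in\mathfrak g_{\mathsf U_i}$ with $\mathfrak w$-component $J(f_0,e_i)$, starting from $S_0=\eta_0$. Given $S_{i-1}$, let
$$S'=e^{-\frac\pi2\xi_i}S_{i-1}e^{\frac\pi2\xi_i},\qquad S''=e^{-\frac\pi2\zeta_i}S_{i-1}e^{\frac\pi2\zeta_i}.$$
Both $[S',\eta_i]$ and $S''$ have $\mathfrak w$-component $J(f_0,e_i)$. The operators $S'$, $\eta_i$ and $S''$ are supported in $\mathsf U_{i-1}\cup\mathsf X_i$, $\mathsf Y_i$ and $\mathsf U_{i-1}\cup\mathsf Z_i$. By Eq. (5) and Lemma 4, $[S',\eta_i]$ is orthogonal to $S''$. Define
$$S_i=\frac{[S',\eta_i]+\Lambda^2S''}{1+\Lambda^2}.$$
This has the required component. Since $\|[S',\eta_i]\|_2\le\Lambda\|S_{i-1}\|_2$ and $\|S''\|_2=\|S_{i-1}\|_2$,
$$\|S_i\|_2^2\le\frac{\Lambda^2}{1+\Lambda^2}\,\|S_{i-1}\|_2^2 .$$
Thus $\|S_K\|_2\to0$ as $K\to\infty$. But the $\mathfrak w$-component of $S_K$ alone has squared norm at least $c\mu(\mathfrak w)\ge c\varepsilon$, a contradiction. ∎

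## 4. Proof of Proposition 3

Fix a free simple ideal $\mathfrak t$ of $\mathfrak g$, and put $M=M(\mathfrak t)$. We may assume that $L$ and $M$ exceed any given constant, since the claim is otherwise trivial.

Call a site $x$ *active* if a gate of $\mathfrak t$ is centered at it. There are at least $cM$ active sites. Since $\mathfrak t$ is simple, the component of that gate fails to commute with the component of some overlapping gate. Hence, for every active $x$, some simple ideal $\mathfrak r_x$ of $\mathfrak g_{x+B_{3a}}$ satisfies $\mathfrak r_x\prec\mathfrak t$.

### Sectors with a small Casimir value

**Lemma 6.** *There is $\gamma>0$, depending only on the gate set, such that the spectral projector $P$ of $\Omega_{\mathfrak t}$ for the interval $(0,\gamma)$ has $\mathrm{tr}P\le e^{-cM}$.*

*Proof.* By (★), $\mathfrak r_x$ acts nontrivially only on a subspace of $\mathbb F^N$ of bounded dimension. So $d(\mathfrak r_x,\mathfrak t)\le d_0$ for a constant $d_0$.

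Let $Q_x$ project onto the top eigenspace of $y=y_{\mathfrak r_x}$. Its support is bounded, so $\mathrm{tr}\,Q_x\ge\delta_0$ for a constant $\delta_0>0$. As in the proof of Proposition 1, the component $y'$ of $y$ in $\mathfrak t$ is positive on the range of $Q_xP_{\mathfrak t}$. Its eigenvalues are integers, so $Q_xP_{\mathfrak t}\le y'^2$. With $\gamma=\delta_0/(2d_0)$,
$$\mathrm{tr}(PQ_x)\le\mathrm{tr}(Py'^2)\le d_0\,\mathrm{tr}(P\Omega_{\mathfrak t})\le\tfrac12\delta_0\,\mathrm{tr}P.$$
Apply Lemma 2 to $cM$ of the operators $-Q_x$ with disjoint supports. ∎

From now on we take $\varepsilon=\gamma/4$. It remains to bound the spectral projector $P_\gamma$ of $\Omega_{\mathfrak t}$ for $[\gamma,\infty)$.

### Following a thread

For a seed $\mathfrak s$, write $\mathfrak s_R=\mathfrak s[B_R]$.

**Lemma 7.** *There is a finite set $\Sigma$ of seeds with the following property for all large $R$. If a heavy ideal $\mathfrak u$ of $\mathfrak g_{B_R}$ satisfies $\mathfrak r\prec\mathfrak u$ for a simple ideal $\mathfrak r$ of $\mathfrak g_{B_{3a}}$, then $\mathfrak u=\mathfrak s_R$ for some $\mathfrak s\in\Sigma$.*

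*Proof.* Consider chains $\mathfrak u_{3a}\prec\mathfrak u_{3a+1}\prec\cdots$ of heavy ideals of the boxes $B_{3a},B_{3a+1},\dots$. Along an infinite chain, $\mu$ decreases to a limit $\mu_\infty\ge\varepsilon$.

A term with $\mu<\mu_\infty+\varepsilon$ is a seed. Indeed, in every larger region it precedes an ideal with $\mu\ge\mu_\infty$. By Eq. (3), that ideal has $d=1$ and all the others are light.

So the finitely branching tree of chains without a seed has no infinite branch. By König's lemma it is finite. Hence, for some $R_1$, every chain that reaches $B_{R_1}$ has a seed there. Let $\Sigma$ be the set of seeds with region $B_{R_1}$. By Eq. (3), $\mathfrak u$ is the end of a chain, and the claim follows. ∎

**Lemma 8.** *Let $\mathfrak s$ be a seed of $\omega$, and let $T_\omega=\mathbb Zv$. The following hold for all large $R$.*

*(a) If $|mv|\le R'-R$, then $\mathfrak s_R+mv$ extends to $\mathfrak s_{R'}$.*

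*(b) In $\mathfrak s_{4R}$, the image of $\mathfrak s_{2R}$ lies in the subalgebra generated by the images of $\mathfrak s_R+mv$ with $|mv|\le3R$.*

*Proof.* If $v=0$, then $I_\omega$ is finite and $\dim\mathfrak s_R$ is bounded. The embeddings are eventually isomorphisms, and both claims follow.

Let $v\neq0$. We may assume that $\mathfrak s$ is large. Take $R$ so that $\mathfrak s$ and $\mathfrak s+v$ both extend to $\mathfrak s_R$. Then $\mathfrak s_R+mv$ and $\mathfrak s_R+(m+1)v$ both extend $\mathfrak s+(m+1)v$. This proves (a) by induction. It also shows that consecutive subspaces $W_m=W(\mathfrak s_R+mv)$, taken in $\mathfrak s_{4R}$, intersect nontrivially.

Next, let a gate lie in the region of a large seed $\mathfrak s'$, and let $\mathfrak w$ extend $\mathfrak s'$. Its mode matrix in $\mathfrak w$ normalizes $\mathfrak{su}(W(\mathfrak s'))$, so it preserves $W(\mathfrak s')$. On that subspace it agrees, up to a scalar and duality, with the mode matrix in $\mathfrak s'$. So the rank cannot decrease under extension. If the rank is unchanged, the range of the mode matrix in $\mathfrak w$ lies in $W(\mathfrak s')$.

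These ranks are at most $4r$. Choose one gate from each of the finitely many $T_\omega$-orbits in $I_\omega$, and take $R$ so large that all their ranks have reached their maximum in $\mathfrak s_R$. Every gate of $I_\omega$ in $B_{2R}$ is a translate of a chosen gate by some $mv$ with $|mv|\le3R$. Its mode matrix in $\mathfrak s_{4R}$ therefore has range in $W_m$. By (★), $W(\mathfrak s_{2R})\subset\sum_mW_m$.

It remains to note that $\mathfrak{su}(W)$ and $\mathfrak{su}(W')$ generate $\mathfrak{su}(W+W')$ when $W$ and $W'$ share a unit vector $e$. Their span contains $\mathfrak p=\{J(e,f):f\in W+W',\ f\perp e\}$. This is the $(-1)$-eigenspace of conjugation by the reflection in $e$. Hence $\mathfrak p+[\mathfrak p,\mathfrak p]$ is a nonzero ideal of the simple algebra $\mathfrak{su}(W+W')$. ∎

Fix $R_*\ge3a$ so large that, for all $R\ge R_*$, Lemma 7 holds and Lemma 8 holds for every $\mathfrak s\in\Sigma$. Require also that $R_*\ge|v|$ and $\mu(\mathfrak s_{R_*})<\mu_\omega+\varepsilon$ for every $\mathfrak s\in\Sigma$. Let $\mathcal V$ be the set of the nonzero vectors $v$ associated with $\Sigma$.

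Say that $\mathfrak s_R+z$ *breaks* if some light ideal $\mathfrak u$ of $\mathfrak g_{z+B_{7R}}$ satisfies $\mathfrak s_R+z\prec\mathfrak u\prec\mathfrak t$.

**Lemma 9.** *Let $\mathfrak s\in\Sigma$ have thread $\omega$ and period $v$, and let $R_*\le R\le L/100$. Suppose that $\mathfrak s_R+x\prec\mathfrak t$, and that $\mathfrak s_R+z$ breaks for no $z\in x+\mathbb Zv$. Then every gate of $\mathfrak t$ lies in the image of $I_\omega+x$ on the torus.*

*Proof.* Let $z$ be on the line and let $|mv|\le3R$. Then $z+B_{4R}\subset z+mv+B_{7R}$. So no light ideal of $\mathfrak g_{z+B_{4R}}$ lies between $\mathfrak s_R+z+mv$ and $\mathfrak t$. By Lemma 8(a), the projection of $\mathfrak s_R+z+mv$ to $\mathfrak t$ therefore factors through $\mathfrak s_{4R}+z$.

Let $\mathfrak a\subset\mathfrak t$ be generated by the images of all the $\mathfrak s_R+z$ on the line. It is nonzero by hypothesis. Take $Y\in\mathfrak s_R+z$ and a gate $H$.

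If $H$ does not meet $z+B_R$, it commutes with $Y$. Otherwise $H$ lies in $z+B_{2R}$, and
$$[iH,Y]_{\mathfrak t}=[iH,Y']_{\mathfrak t},$$
where $Y'$ is the component of $Y$ in $\mathfrak s_{4R}+z$. The element $[iH,Y']$ lies in the image of $\mathfrak s_{2R}+z$. By Lemma 8(b) and the first paragraph, its component in $\mathfrak t$ lies in $\mathfrak a$. It vanishes unless $H\in I_\omega+z$.

So the components of all gates normalize $\mathfrak a$, and $\mathfrak a=\mathfrak t$ by simplicity. A gate outside the image of $I_\omega+x$ commutes with $\mathfrak a$, so its component in $\mathfrak t$ is zero. ∎

By Proposition 2, the conclusion of Lemma 9 says that $\mathfrak t$ is a wire if $v\ne0$, and that $M$ is bounded if $v=0$. In both cases we are done. So assume from now on that this conclusion never holds.

### Many sites see a light ideal

Put $R=\lfloor L/100\rfloor$. Call a site $x$ *marked* if there are simple ideals $\mathfrak q_x\prec\mathfrak u_x\prec\mathfrak t$ such that:

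- $\mathfrak u_x$ is a light ideal of $\mathfrak g_{x+B_{8R}}$;
- $\mathfrak q_x$ has its region inside $x+B_{7R_*}$, and is either light or equal to $\mathfrak s_{R_*}+x$ for some $\mathfrak s\in\Sigma$ with $v\neq0$.

**Lemma 10.** *At least $cM$ sites are marked.*

*Proof.* Let $x$ be active, and choose an ideal of $\mathfrak g_{x+B_{R_*}}$ between $\mathfrak r_x$ and $\mathfrak t$. If it is light, then $x$ is marked. Otherwise it equals $\mathfrak s_{R_*}+x$ for some $\mathfrak s\in\Sigma$, by Lemma 7. If $v=0$, then Lemma 9 at radius $R_*$ shows that it breaks, and again $x$ is marked.

It now suffices to fix $\mathfrak s\in\Sigma$ with $v\ne0$ and a line in direction $v$, and to prove that the number of marked sites on the line is at least $c$ times the number of its sites $z$ with $\mathfrak s_{R_*}+z\prec\mathfrak t$.

Suppose that some $\mathfrak s_R+z$ on the line breaks. By Lemma 8(a), all sites $z+mv$ with $|mv|\le R-R_*$ are then marked. These are at least $cL$ sites, and the line has at most $L$.

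Suppose that none breaks. By Lemma 9, $\mathfrak s_R+z\not\prec\mathfrak t$ for all $z$ on the line. If $\mathfrak s_{R_*}+z\prec\mathfrak t$, an intermediate ideal of $\mathfrak g_{z+B_R}$ must therefore be light. So $z$ is marked. ∎

A bounded number of boxes of side at most $L/2$ suffices to contain each of the sets $x+B_{8R}$. We can therefore find one such box $A$, and $K\ge cM$ marked sites with $x+B_{8R}\subset A$, whose ideals $\mathfrak q_1,\dots,\mathfrak q_K$ have disjoint regions. By Eq. (3), there are light ideals $\mathfrak u_1,\dots,\mathfrak u_K$ of $\mathfrak g_A$, not necessarily distinct, with $\mathfrak q_i\prec\mathfrak u_i\prec\mathfrak t$. Put
$$F=\sum_{i=1}^K\Omega_{\mathfrak u_i},$$
and let $P$ be the spectral projector of $F$ for $[\gamma K/2,\infty)$.

### The cost of imitating a thread

The next lemma says that conditioning on light ideals cannot deplete a thread. Their contribution is added to that of the thread, which makes the local statistics atypical.

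**Lemma 11.** *For each $i$,*
$$\mathrm{tr}(Py_{\mathfrak q_i}^2)\ge(\mu(\mathfrak q_i)-\varepsilon)\,\mathrm{tr}P+\mathrm{tr}(P\Omega_{\mathfrak u_i}).$$

*Proof.* The projector $P$ commutes with $\mathfrak g_A$. If $\mathfrak q_i$ is light, the claim follows from Lemma 1(c).

Otherwise $\mathfrak q_i$ is a seed of a thread $\omega$ with $T_\omega\ne0$ and $\mu(\mathfrak q_i)<\mu_\omega+\varepsilon$. All the operators involved are supported in $A$, so we may regard $A$ as a box in $\mathbb Z^D$. Let $y$ be the coroot of $\mathfrak q_i[A]$. This ideal is heavy, so it differs from $\mathfrak u_i$. By Lemma 1(c), it suffices to prove $\mathrm{tr}(Py^2)\ge\mu_\omega\mathrm{tr}P$.

Given $\delta>0$, choose a seed of $\omega$ with $\mu<\mu_\omega+\delta$. Translate it by an element of $T_\omega$ so that its region misses $A$, and let $y'$ be its coroot. Let $\mathfrak w$ be a common extension of this seed and $\mathfrak q_i[A]$. Write $\hat y$ and $\hat y'$ for the components of $y$ and $y'$ in $\mathfrak w$.

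A light ideal has no component in the heavy ideal $\mathfrak w$, so it commutes with $\mathfrak w$. Hence $P$ commutes with $\mathfrak w$. So does $y-\hat y$, and averaging over $e^{\mathfrak w}$ gives $\mathrm{tr}(P\hat y(y-\hat y))=0$. Moreover, $\mathrm{tr}(PX^2)$ is an invariant quadratic form on $i\mathfrak w$, and $(\hat y,\hat y)=(\hat y',\hat y')=2$. Therefore
$$\mathrm{tr}(Py^2)\ge\mathrm{tr}(P\hat y^2)=\mathrm{tr}(P\hat y'^2).$$

The supports of $P$ and $y'$ are disjoint, so $\|Py'\|_2^2\ge\mu_\omega\mathrm{tr}P$. Also $\|y'-\hat y'\|_2^2<\delta$, by Eq. (3) and $\mu(\mathfrak w)\ge\mu_\omega$. Thus
$$\sqrt{\mathrm{tr}(Py^2)}\ge\|P\hat y'\|_2\ge\sqrt{\mu_\omega\mathrm{tr}P}-\sqrt\delta .$$
Let $\delta\to0$. ∎

We now finish the proof. Sum Lemma 11 over $i$, using $\mathrm{tr}(PF)\ge\tfrac12\gamma K\,\mathrm{tr}P$ and $\varepsilon=\gamma/4$:
$$\sum_i\mathrm{tr}(Py_{\mathfrak q_i}^2)\ge\Big(\sum_i\mathrm{tr}\,y_{\mathfrak q_i}^2+\tfrac14\gamma K\Big)\mathrm{tr}P .$$
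The operators $y_{\mathfrak q_i}^2$ have disjoint supports and spectra in $[0,r^2]$. Lemma 2 gives $\mathrm{tr}P\le e^{-cK}$.

On the other hand, $P_\gamma$ commutes with $\mathfrak g$, and $\mathfrak u_i\prec\mathfrak t$. So Lemma 1(c) gives $\mathrm{tr}(P_\gamma F)\ge\gamma K\,\mathrm{tr}P_\gamma$. Since $F\le\tfrac12\gamma K+r^2KP$, we obtain
$$\mathrm{tr}P_\gamma\le\frac{2r^2}{\gamma}\,\mathrm{tr}P\le Ce^{-cM}.$$
Together with Lemma 6, this proves $w(\mathfrak t)\le Ce^{-cM}$. ∎

## 5. Proof of Theorem 2

The function $\ell_M$ is the loss of an averaged observable, so only second moments of $U$ occur. We may therefore take $U_0$ and the $U_j$ to be independent and Haar distributed. Purify $\rho$ to a vector $\psi$, and put
$$\phi=U\psi,\qquad P_j=P_{\mathfrak g_j},\qquad p_j=\mathrm{Tr}[\rho P_j]=\|P_j\phi\|^2 .$$
A sector has at most $n$ nontrivial tensor factors, so $\sum_jP_j\le n$.

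Let $\mathcal S$ index the ideals averaged in $\ell_M$. The Efron–Stein inequality [22] gives
$$\mathbb E[(\ell-\ell_M)^2]\le\sum_{j\in\mathcal S}\mathbb E\,\mathrm{Var}_{U_j}[\ell].$$
Every $j\in\mathcal S$ satisfies Eq. (2), and free or exceptional ideals have dimension at most $CM(\mathfrak g_j)^2$. After adjusting constants, each $j\in\mathcal S$ is therefore of one of two kinds.

*Large ideals.* Here $\mathfrak g_j\cong\mathfrak{su}(N,\mathbb F)$ is not free, and $N\ge e^{cM}/C$. Use the invariant metric in which the standard weight coordinates are orthonormal. By Lemma 3, a unit element $X\in i\mathfrak g_j$ has $\|X\|\le t$. The derivative of $\ell$ along $X$ is then at most
$$2\|O\|\,\|X\phi\|\le2t\|O\|\sqrt{p_j}.$$
The nonzero eigenvalues of the Laplacian on the group are $\langle\lambda,\lambda+\sum_{\alpha>0}\alpha\rangle$ for dominant weights $\lambda\ne0$. These are at least $N-1$, $(N-2)/2$ and $2N$ for $\mathbb F=\mathbb C$, $\mathbb R$ and $\mathbb H$. Since $N>4r$, they are all at least $N/4$. The Poincaré inequality gives
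$$\mathrm{Var}_{U_j}[\ell]\le16t^2\|O\|^2p_j/N.\tag{6}$$
As $\sum_jp_j\le n$, the large ideals contribute at most $Cne^{-cM}\|O\|^2$.

*Rare ideals.* Here $w(\mathfrak g_j)\le Ce^{-cM}$. Resample $U_j$ to obtain $\phi'$ and $\ell'$. The vector $\phi-\phi'$ lies in the range of $P_j$ and has norm at most $2\sqrt{p_j}$. Hence
$$|\ell-\ell'|\le2\sqrt{p_j}\,\big(\|P_jO\phi\|+\|P_jO\phi'\|\big),$$
and so
$$\mathbb E\,\mathrm{Var}_{U_j}[\ell]=\tfrac12\mathbb E[(\ell-\ell')^2]\le8p_j\,\mathbb E\|P_jO\phi\|^2 .$$
The rare ideals thus contribute at most $8n\|O\|^2\max_jp_j$. This proves (a).

For (b), expand $P_j=\sum_\sigma\hat P_\sigma\sigma$ in Pauli strings, and let $\rho_0$ be the state before the rotations. Averaging over the rotations gives
$$\mathbb E[p_j^2]=\sum_\sigma\hat P_\sigma^2\,3^{-|\sigma|}\sum_{\tau:\ \mathrm{supp}\,\tau=\mathrm{supp}\,\sigma}\mathrm{Tr}[\rho_0\tau]^2\le\sum_\sigma(2/3)^{|\sigma|}\hat P_\sigma^2 .$$
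The inequality holds because reduced states have purity at most 1.

The hypercontractive inequality of Ref. [23] states that, for Hermitian $X$ and $1\le p\le2$,
$$\sum_\sigma(p-1)^{|\sigma|}\hat X_\sigma^2\le(\mathrm{tr}|X|^p)^{2/p}.$$
With $p=5/3$, it gives $\mathbb E[p_j^2]\le w(\mathfrak g_j)^{6/5}$. Since $\sum_jw(\mathfrak g_j)\le n$, the maximum over the rare ideals satisfies
$$\mathbb E\max_jp_j\le\Big(\sum_jw(\mathfrak g_j)^{6/5}\Big)^{1/2}\le\sqrt n\,(Ce^{-cM})^{1/10}.$$
Substituting this in (a) proves (b). ∎

## 6. Proof of Corollary 1

We may assume that $L$ is large. If $\mathfrak g$ is simple, it contains $i$ times a nonzero gate and all its translates. So $M(\mathfrak g)\ge L^D$ and $w(\mathfrak g)\ge1/r$.

Since $D\ge2$, the algebra $\mathfrak g$ is not a wire. Equation (2) then gives $\dim\mathfrak g\ge e^{cn}/C$. In particular, $\mathfrak g$ is classical and not free, with $N\ge e^{cn}/C$. Equation (6) gives the bound on the variance. ∎
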